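# A Lee–Yang Theorem for Diffusion Kernels on the Multinomial Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat kernel of the Fisher information metric was proposed by Lafferty and Lebanon as the counterpart of the Gaussian kernel on a statistical manifold. The Gaussian kernel is log-concave, and it is a product over the features. This paper determines in what form the heat kernel of the multinomial family retains these two properties. Both answers come from a theorem of Lee–Yang type, which implies that on every line through the simplex the kernel is a product of real linear factors. The kernel is shown to be log-concave along mixtures, and the mixture connection is characterized by this property. After normalization, the kernel is shown to lie between the powers 2 and 1/36 of an explicit product kernel, for every dimension, diffusion time and pair of points. At fixed bandwidth, both exponents can be taken to tend to one as the dimension grows. For text, it follows that diffusion acts as additive smoothing and compares rare words in the Euclidean metric.

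**Keywords:** Diffusion kernels, information geometry, stable polynomials, log-concavity, Wright–Fisher diffusion.

## 1 Introduction

Much of what is understood about the Gaussian kernel rests on two elementary facts. The kernel is log-concave, so the points similar to a given point form a convex set. It is also a product over coordinates, so the contribution of each feature can be read off separately.

Lafferty and Lebanon (2004) extended the Gaussian kernel to statistical families by solving the heat equation of the Fisher information metric. Their principal example is the multinomial on $n+1$ words, which is isometric to an orthant of a sphere. Lacking a closed form for the heat kernel, they worked with a multiple of the short time approximation

$$\exp\Big(-\frac1t\arccos^2\sum_i\sqrt{\theta_i\theta_i'}\Big). \tag{1}$$

This expression ignores the boundary of the simplex, which is where documents lie. Zhao and Song (2018) later used the exact kernel of the whole sphere, again without a boundary.

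For the simplex itself, the sharpest published results known to us determine the kernel up to multiplicative constants that depend on the dimension (Nowak et al., 2021, Hanrahan, 2026). Nowak et al. (2025) track such constants for Jacobi kernels. Bounds of this kind cannot detect the sign of a second derivative. Nor can they describe the distance that the kernel induces between nearby documents, where the normalized kernel is close to one.

In this paper we ask whether the exact diffusion kernel has the two properties of the Gaussian kernel. If two documents are similar to a query, must their concatenation be similar to it as well? And does similarity split into contributions from individual words? There are reasons for doubt. Euclidean heat flow preserves log-concavity (Brascamp and Lieb, 1976), but the geodesic version of this statement fails in the presence of curvature (Ishige et al., 2024), and we will see that the version for mixtures fails too. Moreover, the kernel is a sum over $2^{n+1}$ reflections, and each term couples all of the coordinates.

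Nevertheless, the first question has a positive answer, and the second has a positive answer up to absolute constants in the exponent. With reflecting boundary, the product kernel that appears is

$$C_\lambda(\theta,\theta')=\prod_i\cosh\big(\lambda\sqrt{\theta_i\theta_i'}\big), \tag{2}$$

where the dimension and the diffusion time enter only through the number $\lambda$. Both results are obtained by locating the complex zeros of the heat kernel, in the spirit of Lee and Yang (1952). The theorem on zeros holds for every neutral Wright–Fisher diffusion with positive, parent-independent mutation rates.

Section 2 collects the results that we need from population genetics and the theory of polynomials. Section 3 proves the Lee–Yang theorem and derives log-concavity. Section 4 proves the comparison with the product kernel, and Section 5 interprets it for text. Section 6 discusses related ideas and remaining questions.

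## 2 The Heat Kernel of the Multinomial Family

The material in this section is known. We refer to Ethier and Kurtz (1986) for Wright–Fisher diffusions and the Trotter product formula, and to Amari and Nagaoka (2000) for information geometry.

### 2.1 The Laplacian and Its Boundary Conditions

Let $\Delta_n\subset\mathbb R^{n+1}$ be the closed probability simplex, $n\ge1$, and let $\mathcal P_n$ be its interior. For $\alpha\in(0,\infty)^{n+1}$ put $A=\sum_i\alpha_i$ and

$$L_\alpha=\sum_{i,k}\theta_i(\delta_{ik}-\theta_k)\,\partial_i\partial_k+\sum_i(\alpha_i-A\theta_i)\,\partial_i . \tag{3}$$

The closure of this operator on $C^2(\Delta_n)$ generates the Wright–Fisher semigroup $P_t$, which is reversible for the Dirichlet distribution $\mathrm{Dir}(\alpha)$. We write $K_t^\alpha$, or simply $K_t$, for its transition density with respect to $\mathrm{Dir}(\alpha)$.

The Fisher metric has inverse $\theta_i(\delta_{ik}-\theta_k)$ and normalized volume $\mathrm{Dir}(\frac12,\dots,\frac12)$. Its Laplacian is therefore (3) with all $\alpha_i=\frac12$. Under the isometry $\theta\mapsto2\sqrt\theta$, the Neumann eigenfunctions are the spherical harmonics that are even in every coordinate, and these are polynomials in $\theta$. The Dirichlet eigenfunctions are odd in every coordinate, so they are polynomials multiplied by $h(\theta)=\prod_i\sqrt{\theta_i}$. Conjugation by $h$ changes each $\alpha_i$ to $\frac32$ and subtracts a constant. Thus

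$$K_t^{\mathrm{Neu}}=K_t^{(1/2,\dots,1/2)},\qquad K_t^{\mathrm{Dir}}(\theta,\theta')=c_n(t)\,h(\theta)h(\theta')\,K_t^{(3/2,\dots,3/2)}(\theta,\theta'). \tag{4}$$

No rounding of the corners of the simplex is needed.

### 2.2 The Lines of Descent Expansion

Consider the pure death process that jumps from $j$ to $j-1$ at rate $\mu_j=j(j+A-1)$. Let $q_{dj}(t)$ be its transition probabilities, and let $(a)_k$ denote the rising factorial. The following result is due to Griffiths (1979), Tavaré (1984), and Ethier and Griffiths (1993). It is also stated in Section 2 of Jenkins and Spanò (2017), whose generator is half of ours.

**Theorem 1** *For $t>0$ the limits $q_j(t)=\lim_{d\to\infty}q_{dj}(t)$ exist, are positive, and are given by*

$$q_j(t)=\sum_{k\ge j}(-1)^{k-j}\,\frac{(2k+A-1)(A+j)_{k-1}}{j!\,(k-j)!}\,e^{-\mu_kt}, \tag{5}$$

*where the term with $j=k=0$ is one. The transition function of the diffusion is*

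$$P_t(\theta,\cdot)=\sum_{l\in\mathbb N^{n+1}}q_{|l|}(t)\,\frac{|l|!}{\prod_i l_i!}\,\theta^l\;\mathrm{Dir}(\alpha+l). \tag{6}$$

Write $\theta\circ\theta'$ for the coordinatewise product. Dividing (6) by $\mathrm{Dir}(\alpha)$ gives $K_t(\theta,\theta')=G(\theta\circ\theta')$, where

$$G(z)=\sum_l\gamma_{|l|}\prod_i\frac{z_i^{l_i}}{l_i!\,(\alpha_i)_{l_i}},\qquad \gamma_j=j!\,(A)_j\,q_j(t). \tag{7}$$

For $a>0$ the Bessel function $J_{a-1}$ has only real zeros (Watson, 1944, Chapter 15). Consequently

$$B_a(u):=\sum_{l\ge0}\frac{u^l}{l!\,(a)_l}=\prod_{k\ge1}(1+w_{a,k}u),\qquad w_{a,k}>0,\quad\sum_kw_{a,k}<\infty . \tag{8}$$

This is an entire function of order $\frac12$, with $B_{1/2}(x^2/4)=\cosh x$ and $B_{3/2}(x^2/4)=\sinh(x)/x$. If $e_j$ denotes the $j$th elementary symmetric function, then (7) and (8) give

$$G(z)=\sum_{j\ge0}\gamma_j\,e_j(y),\qquad y_{ik}=w_{\alpha_i,k}\,z_i . \tag{9}$$

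### 2.3 Polynomials with Real Zeros

We use two classical theorems. The first is due to Grace, Walsh and Szegő (see Rahman and Schmeisser, 2002), and the second to Laguerre (see Craven and Csordas, 2004).

**Theorem 2** *Let $p(y_1,\dots,y_N)$ be symmetric and affine in each variable. If $y_1,\dots,y_N$ lie in an open half-plane $H\subset\mathbb C$, then $p(y_1,\dots,y_N)=p(y,\dots,y)$ for some $y\in H$.*

**Theorem 3** *If a real polynomial $\sum_jc_jy^j$ has only real zeros, then so do $\sum_je^{-\delta j^2+bj}c_jy^j$ and $\sum_jc_jy^j/\Gamma(j+a)$, for all $\delta,a>0$ and $b\in\mathbb R$.*

Let $\mathcal M$ be the set of positive sequences $(\gamma_j)_{j\ge0}$ for which $\sum_j\binom Nj\gamma_jy^j$ has only real zeros for every $N$. These zeros are necessarily negative. By Hurwitz's theorem, a positive pointwise limit of members of $\mathcal M$ belongs to $\mathcal M$.

Call an open half-plane *admissible* if its boundary passes through the origin and it does not meet the negative real axis. For $\gamma\in\mathcal M$, Theorem 2 shows that

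$$\sum_j\gamma_je_j(y_1,\dots,y_N)\neq0\quad\text{if } y_1,\dots,y_N \text{ lie in one admissible half-plane.} \tag{10}$$

We write $\rho_j=\gamma_{j+1}/\gamma_j$ throughout. For $\gamma\in\mathcal M$, Newton's inequalities give

$$\rho_0\ge\rho_1\ge\rho_2\ge\cdots,\qquad\text{and hence}\qquad\gamma_j\le\gamma_0\rho_0^{\,j}. \tag{11}$$

## 3 Zeros and Log-Concavity of the Diffusion Kernel

In (9), the points enter only through $y$ and the diffusion time only through $\gamma$. The main observation of the paper is that the sequence $\gamma$ belongs to $\mathcal M$.

### 3.1 The Coefficients

**Lemma 4** *For every $A>0$ and $t>0$, the sequence $\gamma$ in (7) has the following properties.*

1. *$\gamma\in\mathcal M$.*
2. *$\rho_{j+1}\ge e^{-2t}\rho_j$ for every $j$.*
3. *Each $\rho_j$ is a nonincreasing function of $A$.*

**Proof** Since $j!\,(A)_j\,\mu_{j+1}=(j+1)!\,(A)_{j+1}$, the forward equations of the death process show that the sequence $j!\,(A)_j\,q_{dj}(t)$ solves

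$$\dot g=(T-D)g,\qquad (Tg)_j=g_{j+1},\quad (Dg)_j=\mu_jg_j .$$

Fix $R>0$, and work in the Banach space of sequences with $(2R)^{-j}g_j\to0$, under the corresponding supremum norm. There $T$ is bounded, and $-D$ generates a strongly continuous contraction semigroup. Expanding the initial sequence $g_j=R^j$ in unit vectors, we find that $g^R=e^{t(T-D)}g$ has entries

$$g^R_j=j!\,(A)_j\sum_d\frac{R^d}{d!\,(A)_d}\,q_{dj}(t)>0 .$$

After division by $B_A(R)$, the weights on $d$ form a probability distribution that escapes to infinity with $R$. Hence $g_j^R/B_A(R)\to\gamma_j$, and it suffices to prove the three properties for $g^R$.

By the Trotter product formula, and since $\|e^{\delta T}-I-\delta T\|=O(\delta^2)$,

$$g^R=\lim_{k\to\infty}\big(e^{-\delta D}(I+\delta T)\big)^kg,\qquad\delta=t/k .$$

We follow each property through these steps.

The sequence $R^j$ belongs to $\mathcal M$, and $e^{-\delta D}$ preserves $\mathcal M$ by Theorem 3. For $g\in\mathcal M$ we have

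$$\sum_j\binom Nj(g_j+\delta g_{j+1})y^j=\sum_jg_j\,e_j(y,\dots,y,\delta),$$

with $N$ copies of $y$ on the right. If $y$ is not real, some admissible half-plane contains both $y$ and $\delta$, so this is nonzero by (10). Thus $I+\delta T$ also preserves $\mathcal M$, which proves property 1.

Next, suppose that $e^{\tau j^2}g_j$ is log-convex in $j$, as it is initially with $\tau=0$. Then $e^{\tau j^2}g_{j+1}=e^{\tau(j+1)^2}g_{j+1}\,e^{-\tau(2j+1)}$ is log-convex. Sums of log-convex sequences are log-convex, so $I+\delta T$ preserves the hypothesis. The step $e^{-\delta D}$ replaces $\tau$ by $\tau+\delta$. Therefore $e^{tj^2}g_j^R$ is log-convex, which is property 2.

Finally, one full step acts on the ratios by

$$\rho_j\longmapsto e^{-\delta(2j+A)}\,\frac{\rho_j\,(1+\delta\rho_{j+1})}{1+\delta\rho_j}.$$

This increases with $\rho_j$ and $\rho_{j+1}$ and decreases with $A$. The initial ratios equal $R$ for every $A$, so property 3 follows by induction. ■

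### 3.2 The Lee–Yang Theorem

Let $\mathcal L$ be the class of locally uniform limits of finite products $\prod_k(1+w_ku)$ with $w_k>0$. It contains $e^u$ and every $B_a$, and it is closed under multiplication. We write $\mathbb R_+=[0,\infty)$.

**Lemma 5** *Let $\gamma\in\mathcal M$, let $f_i(u)=\sum_kf_{i,k}u^k$ belong to $\mathcal L$ for $i=1,\dots,N$, and set*

$$F(z)=\sum_{l\in\mathbb N^N}\gamma_{|l|}\prod_if_{i,l_i}\,z_i^{l_i}. \tag{12}$$

*Then $F$ is entire and positive on $\mathbb R_+^N$, and the following hold.*

1. *$F$ has no zeros in $H^N$, for any admissible half-plane $H$.*
2. *For $z\in\mathbb R_+^N$ and $\zeta\in\mathbb R^N$, the function $s\mapsto F(z+s\zeta)$ has only real zeros.*
3. *On $\mathbb R^N_+$, the function $\log F$ is concave and $\partial_i\partial_k\log F\le0$ for all $i,k$.*

**Proof** The coefficients of $F$ are nonnegative and $F(0)=\gamma_0>0$. By (11), $F$ is entire, and locally uniform convergence of the $f_i$ implies that of $F$. The three conclusions pass to such limits, the first two by Hurwitz's theorem. We may therefore assume that each $f_i(u)=\prod_k(1+w_{ik}u)$ is a finite product. Then $F(z)=\sum_j\gamma_je_j(y)$ with $y_{ik}=w_{ik}z_i$, and statement 1 is (10).

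Suppose that $z$ has positive entries and $s$ is not real. All of the points $z_i+s\zeta_i$ lie in the open half-plane that is bounded by the line $s\mathbb R$ and contains $1$. This half-plane is admissible, so $F(z+s\zeta)\ne0$. Hurwitz's theorem extends this to all $z\in\mathbb R_+^N$, proving statement 2.

A polynomial with only real zeros is log-concave on any interval where it is positive, so $\log F$ is concave on $\mathbb R_+^N$. If all coordinates of $z$ lie in the upper half-plane, then the zeros of $F$ in the variable $z_i$ lie in the closed lower half-plane, and hence $\operatorname{Im}(\partial_iF/F)\le0$. By continuity this inequality holds at a point of $\mathbb R_+^N$ whose $k$th coordinate has been moved by $\delta\sqrt{-1}$, for small $\delta>0$. Dividing by $\delta$ and letting $\delta\to0$ gives $\partial_k\partial_i\log F\le0$. ■

**Theorem 6** *Let $\alpha\in(0,\infty)^{n+1}$ and $t>0$, and write $K_t(\theta,\theta')=G(\theta\circ\theta')$ as in (7). Then $G$ is entire and has no zeros in $H^{n+1}$, for any admissible half-plane $H$. For every $z\in\mathbb R_+^{n+1}$ and nonzero $\zeta\in\mathbb R^{n+1}$, there are real numbers $c_k$, not all zero, such that $\sum_k|c_k|<\infty$ and*

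$$G(z+s\zeta)=G(z)\prod_k(1+c_ks),\qquad s\in\mathbb C. \tag{13}$$

**Proof** By Lemma 4 we may apply Lemma 5 with $f_i=B_{\alpha_i}$. This gives the first assertion, and shows that $G(z+s\zeta)$ has only real zeros. By (11), $|G(z)|\le\gamma_0\prod_iB_{\alpha_i}(\rho_0|z_i|)$ for complex $z$, so $G$ has order at most $\frac12$. Hadamard's factorization theorem now gives (13).

It remains to exclude the possibility that $G$ is constant on the line $z+s\zeta$. Suppose that it is. For real $s$, apply (13) at the origin to write

$$G\big(r(z+s\zeta)\big)=\gamma_0\prod_k\big(1+c_k(s)\,r\big).$$

As a function of $r$, this has only real zeros, and it does not vanish at $0$ or $1$. By the argument principle on the circle with diameter $[0,1]$, its number of zeros in $[0,1]$ does not depend on $s$. That number is zero at $s=0$. Hence $c_k(s)>-1$ for all $k$ and $s$, and

$$\sum_k\big[c_k(s)-\log(1+c_k(s))\big]=\nabla\log G(0)\cdot(z+s\zeta)-\log\frac{G(z)}{\gamma_0}.$$

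The left side is nonnegative and the right side is affine in $s$, so both are constant. The $c_k(s)$ therefore have a common upper bound $M>0$. Since $c-\log(1+c)\ge c^2/(2+2M)$ on $(-1,M]$, the sum $\sum_kc_k(s)^2$ is bounded in $s$.

On the other hand, let $y$ correspond to $z+s\zeta$ in (9). Comparing the coefficients of $r$ and $r^2$, and using $\rho_1\le\rho_0$, we obtain

$$\sum_kc_k(s)^2=\rho_0^2e_1(y)^2-2\rho_0\rho_1e_2(y)\ \ge\ \rho_0\rho_1\sum_{i,k}y_{ik}^2 .$$

The right side is unbounded because $\zeta\ne0$, a contradiction. ■

For the Neumann kernel with $n=1$ and $\theta'$ a vertex, $K_t$ is a theta function, and (13) is Jacobi's product formula for it.

### 3.3 Log-Concavity along Mixtures

The mixture connection on $\mathcal P_n$ is the flat connection whose geodesics are the segments $(1-s)\theta+s\theta'$. Concatenating two documents produces a point on the segment between their frequency vectors. Although the heat kernel is defined from the metric alone, it singles out this connection.

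**Theorem 7** *Let $\alpha\in(0,\infty)^{n+1}$.*

1. *For all $t>0$ and $\theta'\in\Delta_n$, the function $\log K_t(\cdot,\theta')$ is concave on $\Delta_n$. Its second derivative in a direction $\xi$ is strictly negative whenever $\xi\circ\theta'\ne0$.*
2. *For every multinomial likelihood $f(\theta)=\prod_i\theta_i^{x_i}$ with $x\in\mathbb N^{n+1}$, and all $t>0$, the function $P_tf$ is log-concave on $\Delta_n$.*
3. *The mixture connection is the only torsion-free connection on $\mathcal P_n$ along whose geodesics $\log K_t(\cdot,\theta')$ is concave for all $t$ and $\theta'$.*

**Proof** Apply (13) with $z=\theta\circ\theta'$ and $\zeta=\xi\circ\theta'$. The second derivative in statement 1 is $-\sum_kc_k^2$ if $\zeta\ne0$, and is zero otherwise.

For statement 2, integrate $f$ against (6) to obtain

$$P_tf(\theta)=\sum_l\frac{\gamma_{|l|}}{(A)_{|l|+|x|}}\prod_i\frac{(\alpha_i+l_i)_{x_i}}{l_i!}\,\theta_i^{l_i}.$$

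The sequence $\gamma_j/(A)_{j+|x|}$ belongs to $\mathcal M$ by Lemma 4 and Theorem 3. Kummer's transformation gives $\sum_k(a+k)_m\,u^k/k!=m!\,e^uL_m^{(a-1)}(-u)$, where the Laguerre polynomial $L_m^{(a-1)}$ has only positive zeros. This function is a positive multiple of a member of $\mathcal L$, so Lemma 5 applies.

For statement 3, let $t\to\infty$. Then $\rho_0\to0$ by (5), and (7) and (11) give

$$\frac1{\rho_0}\log\frac{K_t(\theta,\theta')}{\gamma_0}\longrightarrow\sum_i\frac{\theta_i\theta_i'}{\alpha_i}.$$

Taking $\theta'$ to be a vertex, we see that each coordinate $\theta_i$ is concave along the geodesics of any connection with the stated property. The coordinates sum to one, so each is affine. A torsion-free connection is determined by its parameterized geodesics. ■

In particular, the Neumann kernels are not all log-concave along the geodesics of the Fisher metric itself. The Dirichlet kernel is log-concave along mixtures by (4), since $h$ is log-concave.

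Statement 1 also settles the uniqueness of the *diffusion mean* of points $\theta^{(1)},\dots,\theta^{(m)}$, defined as a maximizer of $\sum_k\log K_t(\theta,\theta^{(k)})$ (Eltzner et al., 2023). If every word has positive probability under some $\theta^{(k)}$, the objective is strictly concave, so the mean is unique for every $t$.

Theorem 7 is not an instance of a general preservation principle.

**Proposition 8** *If $n\ge2$, there is a smooth, positive, log-concave function $f$ on $\Delta_n$ such that $P_tf$ fails to be log-concave for all sufficiently small $t>0$.*

**Proof** Take $f=e^v$, where $v=-(\theta_1-\theta_2)^2/(1+\theta_1+\theta_2)$ is concave. Choose a segment in $\mathcal P_n$ along which $\theta_1=\theta_2=s/2$ and $s$ varies. On this segment $v$ and its gradient vanish, so (3) gives $L_\alpha f=-2s/(1+s)$. Thus $t^{-1}\log P_tf$ converges there, as $t\to0$, to a strictly convex function of $s$. ■

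## 4 Dimension-Free Comparison with a Product Kernel

We next consider how far the kernel is from being a product over words. In this section $\alpha_i\ge\frac12$ for all $i$, which covers both boundary conditions and implies $A\ge1$.

### 4.1 The Effective Bandwidth

Define

$$\lambda=2\sqrt{\rho_0}=2\sqrt{A\,q_1(t)/q_0(t)},\qquad \epsilon=t\lambda . \tag{14}$$

These numbers depend only on $A$ and $t$.

**Lemma 9** *As $t$ increases from $0$ to $\infty$, the bandwidth $\lambda$ decreases strictly from $\infty$ to $0$, and $\epsilon\le\pi$ throughout. Moreover,*

$$\frac4{et}\le\lambda\le\frac\pi t\quad\text{if }At\le2,\qquad\quad 2Ae^{-At/2}\le\lambda\le\frac{\pi e}2Ae^{-At/2}\quad\text{if }At\ge2. \tag{15}$$

**Proof** The equations $\dot\gamma_j=\gamma_{j+1}-\mu_j\gamma_j$ persist in the limit $d\to\infty$, by bounded convergence in their integral form. They give

$$\rho_0=\dot q_0/q_0,\qquad\dot\rho_0=\rho_0(\rho_1-\rho_0-A)\le-A\rho_0 .$$

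Thus $e^{At}\rho_0$ is nonincreasing. By (5) its limit at infinity is $A(A+1)$, so $\lambda\ge2Ae^{-At/2}$ for all $t$.

When $A=1$, formula (5) and Gauss's product for the theta function give

$$q_0=1+2\sum_{k\ge1}(-1)^ke^{-k^2t}=\prod_{k\ge1}\tanh(kt/2).$$

In this case, therefore,

$$\rho_0=\sum_{k\ge1}\frac k{\sinh kt}\le\frac1{t^2}\int_0^\infty\frac{x\,dx}{\sinh x}=\frac{\pi^2}{4t^2}.$$

By property 3 of Lemma 4, $\lambda\le\pi/t$ for all $A\ge1$. The first inequality in (15) follows from the same property, by increasing $A$ to $2/t$ and using the lower bound above. The last follows by comparing $e^{At}\rho_0$ with its value at time $2/A$. ■

### 4.2 Bounds on the Normalized Kernel

For a kernel $K$, write $\widehat K(\theta,\theta')=K(\theta,\theta')/\sqrt{K(\theta,\theta)K(\theta',\theta')}$. This normalization removes the factors $c_n(t)$ and $h$ from (4). We compare $\widehat K_t$ with the normalization of

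$$C_\lambda(\theta,\theta')=\prod_iB_{\alpha_i}\big(\lambda^2\theta_i\theta_i'/4\big). \tag{16}$$

This is a Mercer kernel, because its power series in $\theta\circ\theta'$ has nonnegative coefficients. In the Neumann case it is (2), and in the Dirichlet case $\cosh x$ is replaced by $\sinh(x)/x$.

**Theorem 10** *Suppose that $\alpha_i\ge\frac12$ for all $i$. For every $n\ge1$, $t>0$ and $\theta,\theta'\in\Delta_n$,*

$$\widehat C_\lambda(\theta,\theta')^{\,c_+}\ \le\ \widehat K_t(\theta,\theta')\ \le\ \widehat C_\lambda(\theta,\theta')^{\,c_-}, \tag{17}$$

*where $c_+=\min\{2,\,1+3\epsilon\}$ and $c_-=\max\{\frac1{36},\,1-2\epsilon\}$.*

**Proof** *Reduction to a variance bound.* By continuity we may take $\theta,\theta'\in\mathcal P_n$. Put

$$\Psi(v)=\log G(e^{v_1},\dots,e^{v_{n+1}}),\qquad\Psi_0(v)=\sum_i\log B_{\alpha_i}(\rho_0e^{v_i}).$$

With $v=2\log\theta$ and $v'=2\log\theta'$, we have

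$$-\log\widehat K_t(\theta,\theta')=\tfrac12\Psi(v)+\tfrac12\Psi(v')-\Psi\big(\tfrac{v+v'}2\big),$$

and the same formula relates $\widehat C_\lambda$ to $\Psi_0$. It is enough to compare the Hessians of $\Psi$ and $\Psi_0$ on the segment from $v$ to $v'$. Let $z$ be the coordinatewise exponential of a point on this segment, and put $u_i=\rho_0z_i$. Hölder's inequality gives $\sum_i\sqrt{z_i}\le1$, so $\sum_i\sqrt{u_i}\le\lambda/2$.

Using (9), draw a finite set $S$ of index pairs $b=(i,k)$ with probability $\gamma_{|S|}\prod_{b\in S}y_b/G(z)$. Let $X_b$ be the indicator of $b\in S$, and put $l_i=\sum_kX_{ik}$ and $J=|S|$. The law of $l$ is proportional to the terms of (7). It has moments of all orders, and its covariance matrix is the Hessian of $\Psi$.

The Hessian of $\Psi_0$ is diagonal. By (8), the first and second derivatives of $\Psi_0$ in $v_i$ are

$$m_i=\sum_kp_{ik},\qquad\sigma_i^2=\sum_kp_{ik}(1-p_{ik}),\qquad\text{where}\quad p_b=\frac{\rho_0y_b}{1+\rho_0y_b}.$$

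We must therefore show that, for $Y=\sum_i\xi_il_i$ and any nonzero $\xi\in\mathbb R^{n+1}$,

$$c_-\sum_i\sigma_i^2\xi_i^2\ \le\ \operatorname{Var}Y\ \le\ c_+\sum_i\sigma_i^2\xi_i^2 . \tag{18}$$

*Preliminary inequalities.* Drop the index $i$ for the moment. Since $\alpha\ge\frac12$, Poisson's integral for the Bessel function (Watson, 1944) gives $B_\alpha(x^2/4)=Ee^{xV}$ for a random variable with $|V|\le1$; when $\alpha=\frac12$, $V$ is a random sign. The logarithm $\psi(x)$ of this function is convex, and $\psi'\le1$. At $x=2\sqrt u$ we have $2m=x\psi'$ and $4\sigma^2=x\psi'+x^2\psi''$. Hence

$$m\le\sqrt u,\qquad m\le2\sigma^2 . \tag{19}$$

Put $\beta=2m+\alpha$ and $\kappa=u/\beta$. We claim that

$$\sigma^2/2\le\kappa\le\sqrt u/2 . \tag{20}$$

Let $\delta=m-\sigma^2=\sum_kp_k^2$, which lies in $[0,m^2]$. The differential equation $uB''+\alpha B'=B$ gives $u=m^2+\alpha m-\delta$. Thus $\beta^2\ge4u$, which is the upper bound. The lower bound follows from

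$$2u-\sigma^2\beta=\alpha m-(2-\alpha-2m)\delta\ \ge\ \tfrac m2-(\tfrac32-2m)\delta\ \ge\ 0,$$

where the last step uses $0\le\delta\le m^2$ and $(\frac32-2m)m\le\frac9{32}$.

Given all of the other indicators, the odds of $X_b=1$ are $y_b\,\rho_{J-X_b}\le\rho_0y_b$. The conditional probability of this event is therefore at most $p_b$. The same is true if the law is reweighted by $\rho_J$, since this only replaces $\gamma_j$ by $\gamma_{j+1}$. Consequently

$$El_i\le m_i,\qquad E[\rho_Jl_i]\le m_i\,E\rho_J,\qquad E[J\mid X_b=0]\le\sum_im_i\le\frac\lambda2 . \tag{21}$$

*The constant $2$.* The matrix $\operatorname{Cov}(l)-\operatorname{diag}(El_i)$ has entries $z_iz_k\,\partial_i\partial_k\log G$, so it is negative semidefinite by Lemma 5. By (21) and (19),

$$\operatorname{Var}Y\le\sum_im_i\xi_i^2\le2\sum_i\sigma_i^2\xi_i^2 .$$

*The constant $1/36$.* Let $\mathbf 1_i$ be the $i$th unit vector. By (7), $(l_i+1)(l_i+\alpha_i)\Pr(l+\mathbf 1_i)=z_i\rho_{|l|}\Pr(l)$. So the variable $U_i=l_i(l_i+\alpha_i-1)-z_i\rho_J$ satisfies

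$$E[U_if(l)]=z_i\,E\big[\rho_J\,\big(f(l+\mathbf 1_i)-f(l)\big)\big] \tag{22}$$

for every $f$ of polynomial growth. Set $r=E\rho_J/\rho_0$. Taking $f$ to be $1$, $Y$ and $U_k$ in turn, we obtain $EU_i=0$, $E[U_iY]=ru_i\xi_i$, and

$$E[U_iU_k]=\delta_{ik}\,z_iE[\rho_J(2l_i+\alpha_i)]+z_iz_k\,E[\rho_J(\rho_J-\rho_{J+1})].$$

Let $U=\sum_i\xi_iU_i/\beta_i$ and $Q=\sum_i\kappa_i\xi_i^2$, so that $\operatorname{Cov}(U,Y)=rQ$. Lemma 4 gives $\rho_J-\rho_{J+1}\le2t\rho_0$. Together with (21) and (20), this yields

$$EU^2\le rQ+2tr\Big(\sum_i\kappa_i\xi_i\Big)^2\le rQ\Big(1+2t\sum_i\kappa_i\Big)\le rQ\Big(1+\frac\epsilon2\Big).$$

By the Cauchy–Schwarz inequality, (20) and Lemma 9,

$$\operatorname{Var}Y\ge\frac{rQ}{1+\epsilon/2}\ge\frac r{2+\pi}\sum_i\sigma_i^2\xi_i^2 .$$

To bound $r$, note that $l_i^2\le2l_i(l_i+\alpha_i-1)$ for nonnegative integers $l_i$. Since $EU_i=0$, we get $El_i\le\sqrt{2ru_i}$, and hence $2tEJ\le\pi\sqrt{2r}$. Lemma 4 gives $\rho_j\ge\rho_0e^{-2tj}$, so Jensen's inequality shows that $r\ge e^{-\pi\sqrt{2r}}$. This forces $r>\frac17$, because $e^{-\pi\sqrt{2/7}}>0.18$. Finally, $7(2+\pi)<36$.

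*The constants $1-2\epsilon$ and $1+3\epsilon$.* Fix an index pair $b$ and put $J'=J-X_b$. The unconditional odds of $X_b=1$ are $y_b\,E[\rho_{J'}\mid X_b=0]$. By Jensen's inequality and (21), they lie between $e^{-\epsilon}\rho_0y_b$ and $\rho_0y_b$. Therefore

$$e^{-\epsilon}\,p_b(1-p_b)\le\operatorname{Var}X_b\le e^{\epsilon}\,p_b(1-p_b).$$

Distinct indicators are negatively correlated. To see this, apply Lemma 5 with $f_1=1+y_bu$, with $f_2=1+y_{b'}u$, and with $f_3$ the product of the remaining factors. Then $\operatorname{Cov}(X_b,X_{b'})=\partial_1\partial_2\log F(1,1,1)\le0$.

Let $g(s)=E[s^{J'}\mid X_b=0]$, which is log-concave on $\mathbb R_+$ by Lemma 5 with $N=1$. The law of $J'$ given $X_b=1$ is its law given $X_b=0$ reweighted by $\rho_j$. With $s=e^{-2t}$, this weight is $s^j$ times a nondecreasing function of $j$, by Lemma 4. A nondecreasing weight cannot lower the mean, so

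$$E[J'\mid X_b=1]\ \ge\ \frac{s\,g'(s)}{g(s)}\ \ge\ \frac{s\,g'(1)}{g(1)}=e^{-2t}\,E[J'\mid X_b=0].$$

It follows from (21) that

$$\sum_{b'\ne b}|\operatorname{Cov}(X_b,X_{b'})|=\operatorname{Var}(X_b)\,\big(E[J'\mid X_b=0]-E[J'\mid X_b=1]\big)\le\epsilon\operatorname{Var}X_b .$$

Since $Y=\sum_{i,k}\xi_iX_{ik}$ and $2|\xi_i\xi_{i'}|\le\xi_i^2+\xi_{i'}^2$, we conclude that $|\operatorname{Var}Y-W|\le\epsilon W$, where $W=\sum_{i,k}\xi_i^2\operatorname{Var}X_{ik}$.

For $\epsilon\le1$, the ratio of $\operatorname{Var}Y$ to $\sum_i\sigma_i^2\xi_i^2$ thus lies between $(1-\epsilon)e^{-\epsilon}$ and $(1+\epsilon)e^\epsilon$. The first number is at least $1-2\epsilon$, and the second is at most $1+3\epsilon$ when $\epsilon\le\frac13$. In the remaining ranges of $\epsilon$, the constants $\frac1{36}$ and $2$ are the stronger bounds. This proves (18). ■

## 5 Diffusion Kernels and Term Weighting

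We now specialize to the Neumann kernel, for which $A=(n+1)/2$ and $C_\lambda$ is given by (2). This is the natural choice for text, since the Dirichlet kernel vanishes at any document that omits a word of the vocabulary.

### 5.1 The Large Vocabulary Limit

By Lemma 9, the kernels may be indexed by $\lambda$ instead of $t$.

**Corollary 11** *If $\lambda\le A$, then*

$$\epsilon\le\frac{2\lambda}A\log\frac{5A}\lambda . \tag{23}$$

*Consequently, if $\lambda/n\to0$, both exponents in (17) tend to one, and $\sup_{\theta,\theta'}|\widehat K_t-\widehat C_\lambda|\to0$.*

**Proof** If $At\le2$, then (23) holds because $\log5>1$. Otherwise (15) gives $e^{At/2}\le5A/\lambda$, which is (23). The last assertion holds because $x^c\to x$ uniformly on $[0,1]$ as $c\to1$. ■

The limit kernel $C_\lambda$ makes no reference to the vocabulary size, and only the words shared by the two documents contribute to it.

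### 5.2 Diffusion as Additive Smoothing

**Corollary 12** *For every $n\ge1$, $t>0$ and $\theta,\theta'\in\Delta_n$,*

$$\frac{\chi}{288}\le-\log\widehat K_t(\theta,\theta')\le\frac{5\chi}2,\qquad\text{where}\quad\chi=\lambda\sum_i\frac{(\theta_i-\theta_i')^2}{\theta_i+\theta_i'+1/\lambda}. \tag{24}$$

*Moreover, if $M$ is the largest entry of $\theta$ and $\theta'$, then*

$$c_-(1-\lambda^2M^2)\,\frac{\lambda^2}4\|\theta-\theta'\|^2\le-\log\widehat K_t(\theta,\theta')\le c_+\,\frac{\lambda^2}4\|\theta-\theta'\|^2 . \tag{25}$$

**Proof** By continuity we may assume that all entries are positive. Put $a=\lambda\theta_i$ and $a'=\lambda\theta_i'$. The contribution of word $i$ to $-\log\widehat C_\lambda$ is

$$\phi=\tfrac12f(\log a)+\tfrac12f(\log a')-f\big(\log\sqrt{aa'}\big),\qquad f(s)=\log\cosh e^s .$$

This is a positive linear functional of $f''$ on the interval between $\log a$ and $\log a'$. It would equal $(a-a')^2/8$ if $f''(\log x)$ were $x^2$, and $(\sqrt a-\sqrt{a'})^2/2$ if $f''(\log x)$ were $x$. In fact $f''(\log x)=x\tanh x+x^2\operatorname{sech}^2x$, which satisfies

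$$\max\Big\{\frac{x^2}{1+x},\ 2x^2(1-x^2)\Big\}\le f''(\log x)\le2\min\{x,x^2\}.$$

Hence

$$\frac{(a-a')^2}{8(1+a+a')}\le\phi\le\frac{(a-a')^2}{\max\{4,\,a+a'\}}\le\frac54\,\frac{(a-a')^2}{1+a+a'},$$

and also $\phi\ge(1-\lambda^2M^2)(a-a')^2/4$. Summing over $i$ and applying Theorem 10 gives both statements. ■

Up to absolute constants in the exponent, the diffusion kernel is thus the exponential $\chi^2$ kernel used for histograms (Chapelle et al., 1999), with $1/(2\lambda)$ added to every frequency. Words with frequency above $1/\lambda$ receive the Fisher weight, proportional to $1/\theta_i$. Rarer words all receive essentially the same weight.

This smoothing makes the maximum likelihood embedding stable. Let $\Phi$ be the feature map of $\widehat K_t$. By (25),

$$\|\Phi(\theta)-\Phi(\theta')\|^2=2\big(1-\widehat K_t(\theta,\theta')\big)\le\lambda^2\|\theta-\theta'\|^2 .$$

If $\hat\theta$ is the frequency vector of $d$ independent words drawn from $\theta$, it follows that $E\|\Phi(\hat\theta)-\Phi(\theta)\|^2\le\lambda^2/d$, whatever the size of the vocabulary. The approximation (1) behaves differently. For uniform $\theta$ we have $\sum_i(\hat\theta_i\theta_i)^{1/2}\le\sqrt{d/(n+1)}$, so a short document is almost as far as possible from its own source.

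The bounds also bear on the experiments of Lafferty and Lebanon (2004), which use $t\ge1/16$. For a vocabulary of $10^4$ words, (15) then gives $\lambda<10^{-63}$. By (25), the exact normalized kernel at such times is essentially a very wide Euclidean Gaussian. The gains reported for (1) therefore cannot be explained by its closeness to the heat kernel at the same $t$.

## 6 Discussion and Conclusion

The multinomial diffusion kernel is log-concave in the mixture coordinates, and it is a product over words up to absolute constants in the exponent. Both facts come from one source: the kernel is a combination of elementary symmetric functions whose coefficients belong to $\mathcal M$.

Several of the methods have precedents. The class $\mathcal M$ consists of the positive multiplier sequences of Pólya and Schur, and the use of Theorem 2 to pass from one variable to many is standard in the theory of stable polynomials (Borcea and Brändén, 2009). Borcea et al. (2009) derived negative dependence from the absence of zeros, and used a product formula to show that the symmetric exclusion process preserves that property. Kabluchko (2022) studied the zeros produced by Gaussian multipliers in connection with the Curie–Weiss model. The lower bound obtained from (22) is a discrete Cramér–Rao argument of the kind used by Cacoullos (1982). To our knowledge, the application of these tools to the expansion (6), and the resulting Theorems 6, 7 and 10, are new.

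Theorem 7 can also be read in the language of population genetics. Under neutral drift with parent-independent mutation, the exact likelihood of a sample is log-concave in the ancestral allele frequencies, for any number of alleles and any elapsed time.

We have not tried to optimize the constant $1/36$, and we have not evaluated the kernel (2) empirically. It also remains open which other exponential families have heat kernels that are log-concave in the mean parameter. The Gaussian location family and the multinomial do. The family of exponential distributions, whose kernel is proportional to $\exp(-\log^2(\mu/\mu')/4t)$, does not.
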